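# Nested simulation of rare losses with Brownian risk factors takes $\eta^{-\tau+o(1)}$ payoff evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the far tail of $L=\mathbb E[X\mid B_\tau]$, where $B$ is a $d$-dimensional Brownian motion, $\tau\in(0,1)$ is a fixed risk horizon, and $X\in[0,1]$ is an arbitrary measurable function of $B_1$ and of independent noise. Averaging over independent scenarios needs order $1/\eta$ samples to resolve a tail probability $\eta$. We prove that computing the Value-at-Risk or the Conditional Value-at-Risk at level $\eta$, to a fixed accuracy below $1/4$, takes $\eta^{-\tau+o(1)}$ payoff evaluations as $\eta\to0$, in the worst case over all payoffs and all dimensions. The exponent is the same in the upper and lower bounds. Under a local bound on the density of $L$, we also estimate a loss probability of order $\eta$ with root mean-squared error $\varepsilon\eta$ from $\eta^{-o(1)}\varepsilon^{-2}(\eta^{-\tau}+|\log\varepsilon|^2)$ evaluations. These bounds count payoff evaluations only. At fixed accuracy, the auxiliary arithmetic for the two risk measures is quasi-polynomial in $1/\eta$. Under the randomised Gap Exponential Time Hypothesis, no method has running time $\eta^{-\tau+o(1)}$ when $\tau$ is small.

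## 1. Introduction

This paper concerns the tail function

$$F(x)=\mathbb P[L\ge x],\qquad L=\mathbb E[X\mid Y], \tag{1.1}$$

at thresholds where $F(x)$ is of order $\eta\ll1$. In risk estimation, $Y$ is the state of the market at a risk horizon, $X$ is the eventual loss on a portfolio, and $L$ is that loss valued at the horizon. We work with the model

$$Y=B_\tau,\qquad X=G(B_1,\zeta)\in[0,1], \tag{1.2}$$

where $B$ is a standard Brownian motion in $\mathbb R^d$, $\zeta$ is independent of $(B_t)_{t\le1}$, and $G$ is any Borel function. Time is scaled so that $1$ is the first date on which the cash flows depend on the market. Later increments of $B$ are part of $\zeta$. After rescaling, (1.2) therefore covers every bounded multi-asset Black–Scholes portfolio whose fixings are at time $1$ or later.

The payoff $G$ is a black box. An algorithm may choose $w\in\mathbb R^d$ and obtain $G(w,\zeta)$ for a fresh $\zeta$, and its *cost* is the number of such evaluations. An ordinary inner sample costs one evaluation.

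The dependence of the cost on the root mean-squared (RMS) error $\varepsilon$ has been studied closely. Gordy and Juneja [14] obtained $O(\varepsilon^{-3})$ for nested Monte Carlo, and Broadie, Du and Moallemi [3] obtained $O(\varepsilon^{-5/2})$ with adaptive inner sampling. Giles and Haji-Ali [12] combined adaptivity with Multilevel Monte Carlo (MLMC) and reached $O(\varepsilon^{-2}|\log\varepsilon|^2)$. Later work treats more general approximations [15], quantiles [7] and smoothing by preintegration [22]. These analyses keep $\eta$ fixed. As $\eta\to0$, an average over independent scenarios needs about $\eta^{-1}\varepsilon^{-2}$ of them for a relative error $\varepsilon$, even if $L$ is known exactly in each.

Existing ways of avoiding the factor $\eta^{-1}$ rely on further structure. Examples are an accurate quadratic approximation of the loss [13], a Markov chain that mixes on the rare set [11], and monotonicity of that set [1]. We are not aware of an earlier bound with an exponent below one that holds for all payoffs in (1.2) uniformly in the dimension.

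Our starting point is the model problem of [12, Section 3]. It has the Gaussian structure of (1.2), with a quadratic payoff and the short horizon $\tau=0.02$. We show that this structure alone removes most of the cost of rarity. Our main result is that the worst-case cost of computing the Value-at-Risk (VaR) or the Conditional Value-at-Risk (CVaR) in (1.2), to a fixed accuracy below $1/4$, is

$$\eta^{-\tau+o(1)}\qquad\text{as }\eta\to0 .$$

No smoothness, monotonicity or density assumption is made, and the upper bound does not depend on $d$. Under a density assumption modelled on that of [12], the same exponent holds for the probability (1.1).

The exponent has a simple explanation. Let $\ell=\log(1/\eta)$, and call $\frac12\int|\beta_t|^2dt$ the energy of a drift $\beta$. An event of probability $\eta$ becomes typical under a drift on $[0,\tau]$ of energy about $\ell$. The payoff sees only $B_1$, so we may instead apply the drift $\tau\beta_t$ before the horizon and the constant drift $\int_0^\tau\beta_t\,dt$ after it. The total displacement is unchanged, and the energy is at most

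$$\tau^2\ell+\tau(1-\tau)\ell=\tau\ell .$$

Likelihood ratios can reproduce such a drift from about $e^{\tau\ell}$ samples without drift.

The difficulty is that the drift is unknown, takes values in $\mathbb R^d$, and must in general depend on the path. For example, let $X$ be the indicator of $\{|B_1|^2\ge d\}$. As $d\to\infty$, the loss $L$ has a non-degenerate limit law, but no deterministic shift of bounded length changes $\mathbb E X$.

Section 2 constructs the estimator. We first reduce the dimension by a random projection. We then test all path-dependent drifts at once on one random tree, which gives a coarse estimate of $F$. This estimate guides a splitting scheme, whose scenarios are classified by adaptive MLMC. Section 3 gives a model problem that proves the lower bound, Section 4 treats VaR and CVaR, and Section 5 discusses what remains open.

## 2. Nested estimators for rare losses

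Throughout, $Z$ denotes a standard normal vector, $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_\eta=\bar\Phi^{-1}(\eta)$. Set

$$g(w)=\mathbb E\,G(w,\zeta),\qquad V(y)=\mathbb E\,g(y+\sqrt{1-\tau}\,Z),\qquad \kappa=(1-\tau)^{-1/2}.$$

Then $L=V(Y)$. Since $\nabla V(y)=\kappa\,\mathbb E[Z\,g(y+\sqrt{1-\tau}Z)]$, the function $V$ is $\kappa$-Lipschitz.

The estimators take as inputs a probability level $\eta$ and a resolution $h\in(0,1]$. We write

$$\ell=\log(1/\eta),\qquad \lambda=\log(\ell/h),\qquad \Omega=(\ell\lambda)^{2/3},$$

and we always assume

$$\ell\ge\ell_0,\qquad \lambda\le\sqrt\ell, \tag{2.1}$$

where $\ell_0$ is sufficiently large. The number $\ell_0$ and all constants $C$, which may change from line to line, depend only on $\tau$. Under (2.1) we have $\lambda\le\sqrt{\ell\lambda}\le\Omega\le\ell$, so any fixed power of $\ell/h$ is at most $e^{C\Omega}$. If $\log(1/h)=o(\sqrt\ell)$, then $e^{C\Omega}=\eta^{-o(1)}$.

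We use three standard facts. The first two are Gaussian concentration and isoperimetry [17], and the third follows from Nelson's hypercontractive inequality [19].

- **(G1)** If $\phi$ is $b$-Lipschitz and $\mathbb E\phi(Z)=0$, then $\mathbb P[\phi(Z)\ge t]\le e^{-t^2/(2b^2)}$ for $t\ge0$, and $\|\phi(Z)\|_q\le Cb\sqrt q$ for $q\ge2$.
- **(G2)** If $\mathbb P[Z\in A]\ge\bar\Phi(z)$, then $\mathbb P[\operatorname{dist}(Z,A)\le t]\ge\bar\Phi(z-t)$ for $t\ge0$.
- **(G3)** If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $tI$, then $\mathbb P[Z\in A,\ Z'\in A]\le\mathbb P[Z\in A]^{2/(1+|t|)}$.

### 2.1. Reducing the dimension

Let $\Gamma$ be a $d\times r$ matrix of independent standard normal entries. Define a payoff on $\mathbb R^r$ by

$$\widetilde G(w,\zeta)=G(\Gamma w/|w|,\zeta),$$

with any value at $w=0$. One evaluation of $\widetilde G$ is one evaluation of $G$. For a given $\Gamma$, let $\widetilde V$ and $\widetilde F$ be the functions $V$ and $F$ of this new payoff.

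**Lemma 2.1 (Random projection).** *There is $C_0=C_0(\tau)$ such that, for $p\ge5$, $r\ge C_0p^3h^{-4}$ and every $x$:*

*(a) $\mathbb E\widetilde F(x)\le F(x-h)+e^{-2p}$;*

*(b) if $F(x)\ge e^{-p}$, then $\widetilde F(x-h)\ge F(x)/4$ with probability at least $0.9$.*

*Comment.* Klartag and Regev [16] used hypercontractivity to show that a random subspace samples small sets correctly. Here the subspace must also preserve the inner expectation.

*Proof.* Put $\rho=\sqrt\tau$ and $T_cg(u)=\mathbb E\,g(cu+\sqrt{1-c^2}Z)$. Let $y,z$ be standard normal in $\mathbb R^r$, independent of each other and of $\Gamma$. Set $\mathbf e=y/|y|$ and $U=\Gamma\mathbf e$, so that $U$ is standard normal and independent of $(y,z)$. Then $L'=T_\rho g(U)$ has the law of $L$. Given $\Gamma$, the variable $\widetilde L=\widetilde V(\rho y)$ has tail function $\widetilde F$. We claim that

$$\|\widetilde L-L'\|_q\le Cq^{3/4}r^{-1/4}\qquad(2\le q\le r). \tag{2.2}$$

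Let $w=\rho y+\sqrt{1-\tau}\,z$ and write $w/|w|=c\,\mathbf e+\sqrt{1-c^2}\,\mathbf e'$. Given $y$, the vector $\mathbf e'$ is uniform on the unit sphere of $\mathbf e^\perp$ and independent of $c$. Hence

$$\widetilde L=\mathbb E_{\mathbf e'}\phi(\Gamma\mathbf e'),\qquad \phi(v)=\mathbb E_c\,g(cU+\sqrt{1-c^2}\,v)\in[0,1].$$

The mean over $\mathbf e'$ equals the mean of $\frac1{r-1}\sum_i\phi(\Gamma\mathbf e_i)$ over uniformly random orthonormal bases $(\mathbf e_i)$ of $\mathbf e^\perp$. Given $y$, $U$ and the basis, the vectors $\Gamma\mathbf e_i$ are independent and standard normal. The inequalities of Hoeffding and Jensen therefore give

$$\|\widetilde L-\mathbb E_cT_cg(U)\|_q\le C\sqrt{q/r}. \tag{2.3}$$

Next, for every deterministic $c\in[-1,1]$,

$$\|T_cg(U)-T_\rho g(U)\|_q\le C\sqrt{q\,|c-\rho|}. \tag{2.4}$$

This is trivial outside $[\rho/2,(1+\rho)/2]$. For $c_1<c_2$ in that interval, write $U=\sqrt{1-b^2}\,U_1+bU_2$ with $U_1,U_2$ independent and standard normal, where $1-2b^2=c_1/c_2$. Put $U'=\sqrt{1-b^2}\,U_1-bU_2$. Then $T_{c_1}g(U)=\mathbb E[T_{c_2}g(U')\mid U]$. Given $U_1$, the difference $T_{c_2}g(U)-T_{c_2}g(U')$ is an odd, $Cb$-Lipschitz function of $U_2$. So (G1) and Jensen's inequality give (2.4).

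By Bernstein's inequality, each of $|y|^2/r$, $|w|^2/r$ and $w\cdot y/r$ is within $C\sqrt{q/r}$ of its mean in $L^q$. For the random variable $c=w\cdot y/(|w||y|)$, the distance $|c-\rho|$ is at most $C$ times the largest of these three deviations. Thus $\|c-\rho\|_q\le C\sqrt{q/r}$. Since $c$ is independent of $U$, (2.3) and (2.4) imply (2.2).

Markov's inequality with $q=2p$ now gives, for large $C_0$,

$$\mathbb P[|\widetilde L-L'|>h]\le e^{-2p}, \tag{2.5}$$

and (a) follows.

For (b), let $\mu=\mathbb P[L'\ge x\mid\Gamma]$, so that $\mathbb E\mu=F(x)$. Let $t$ be the inner product of two independent uniform unit vectors in $\mathbb R^r$. By (G3),

$$\mathbb E\mu^2\le\mathbb E\,F(x)^{2/(1+|t|)}\le F(x)^2\,\mathbb E e^{2p|t|}\le1.01\,F(x)^2 .$$

The last step holds for large $C_0$ because $\sqrt r\,t$ is sub-Gaussian. By Chebyshev's inequality, $\mu\ge F(x)/2$ with probability at least $0.96$. By (2.5), $\mathbb P[|\widetilde L-L'|>h\mid\Gamma]\le F(x)/4$ with probability at least $1-4e^{-p}$. On both events, $\widetilde F(x-h)\ge F(x)/4$. ∎

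### 2.2. A coarse estimator of the tail

Until Proposition 2.4, we consider an arbitrary payoff in dimension $r\le(\ell/h)^5$ and omit the tildes. We first replace the tail probability by the value of a control problem with few time steps.

Set $\theta=\Omega/\ell\le1$ and $n=1+\lceil3\lambda/\theta\rceil$. Choose $0=t_0<\dots<t_n=\tau$ so that the steps $\delta_j=t_j-t_{j-1}$ satisfy $\delta_{j-1}=(1+\theta)\delta_j$. From $\Omega^3=\ell^2\lambda^2$ and $1+\theta\ge2^\theta$ we get

$$n\lambda\le5\Omega^2/\ell\le5\Omega,\qquad \delta_n\le2^{-3\lambda}\le(h/\ell)^2. \tag{2.6}$$

Controls lie in the lattice $\mathbb L=\frac{h}{\ell n\sqrt r}\mathbb Z^r$. Using the control $u$ in step $j$ has the integer price $\pi_j(u)=\lceil|u|^2/(2\delta_j)\rceil$. For $0\le k\le2\ell$, the total budget is

$$K=n+\lceil(1+\theta)(k+\Omega)\rceil\le k+10\Omega\le12\ell. \tag{2.7}$$

For integers $0\le s\le K$, define $J_n(y,s)=V(y)$ and

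$$J_{j-1}(y,s)=\max_{u\in\mathbb L:\ s+\pi_j(u)\le K}\mathbb E\,J_j\big(y+u+\sqrt{\delta_j}Z,\ s+\pi_j(u)\big). \tag{2.8}$$

Let $J=J_0(0,0)$.

**Lemma 2.2 (Control value and tail).** *For every $x$:*

*(a) if $F(x)\ge e^{-k}$, then $J\ge x-h$;*

*(b) if $J\ge x$, then $F(x-h)\ge e^{-k-18\Omega}$.*

*Comment.* In continuous time, the link between rare events and controls is classical [2, 10, 18]. What we need is that $n$ can be much smaller than $\ell$. We achieve this by applying Föllmer's drift one step late on a geometric grid.

*Proof.* (a) Let $(\mathcal F_t)$ be the filtration of $B$, and put $S_t=\mathbb P[L\ge x\mid\mathcal F_t]$. For $t<\tau$ this martingale is positive, so $dS_t=S_t\,\beta_t\cdot dB_t$ for an adapted process $\beta$. Let $\mathbb Q=\mathbb P[\,\cdot\mid L\ge x]$. By Girsanov's theorem, $B'_t=B_t-\int_0^t\beta_s\,ds$ is a $\mathbb Q$-Brownian motion, and it extends continuously to $t=\tau$. With $\mathcal E_t=\frac12\int_0^t|\beta_s|^2ds$, Itô's formula gives

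$$\int_0^t\beta_s\cdot dB'_s+\mathcal E_t=\log(S_t/S_0)\le k .$$

If $\mathcal E_t$ reaches $k+\Omega$, the stochastic integral is then at most $-\Omega$, while its quadratic variation is $2(k+\Omega)\le6\ell$. The exponential martingale inequality and $\Omega^2/\ell\ge\ell^{1/3}\lambda$ give

$$\mathbb Q[\mathcal E_\tau>k+\Omega]\le e^{-\Omega^2/(12\ell)}\le h/\ell. \tag{2.9}$$

Put $v_j=\int_{t_{j-1}}^{t_j}\beta_s\,ds$. Take $u_1=0$. For $j\ge2$, obtain $u_j\in\mathbb L$ by rounding each coordinate of $v_{j-1}$ towards zero, and use $u_j=0$ instead if this would exceed the budget. Each $u_j$ is $\mathcal F_{t_{j-1}}$-measurable, so backward induction in (2.8) gives

$$J\ge\mathbb E_{\mathbb Q}V\Big(B'_\tau+\sum_ju_j\Big).$$

On the event $\mathcal E_\tau\le k+\Omega$ the budget is never exceeded. Indeed, by the Cauchy–Schwarz inequality, the total price is at most

$$n+\sum_{j=2}^n\frac{|v_{j-1}|^2}{2\delta_j}\le n+(1+\theta)\mathcal E_\tau\le K .$$

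On the same event, $B'_\tau+\sum_ju_j$ differs from $B_\tau$ only by $v_n$ and the rounding errors. By (2.6), $|v_n|\le\sqrt{6\ell\delta_n}\le h\sqrt{6/\ell}$, and the rounding errors sum to at most $h/\ell$. Since $V(B_\tau)\ge x$ under $\mathbb Q$ and $0\le V\le1$, (2.9) yields

$$J\ge x-\kappa h\big(\sqrt{6/\ell}+1/\ell\big)-h/\ell\ge x-h .$$

(b) We may assume $x>h$. Let $\mathbb Q$ now be the law of the increments $\xi_j=u_j+\sqrt{\delta_j}Z_j$ under a maximising policy in (2.8). Since $\mathbb E_{\mathbb Q}V(\sum_j\xi_j)\ge x$ and $V\le1$, the event $V(\sum_j\xi_j)\ge x-h$ has $\mathbb Q$-probability at least $h$. The log-density of $\mathbb Q$ with respect to the law of uncontrolled increments is

$$\sum_j\frac{|u_j|^2}{2\delta_j}+\sum_j\frac{u_j\cdot Z_j}{\sqrt{\delta_j}} .$$

The first sum is at most $K$. The second is a martingale with conditionally Gaussian increments of total variance at most $2K$. It therefore exceeds $t=2\sqrt{K\log(2/h)}$ with probability at most $h/2$. Hence $F(x-h)\ge\frac h2e^{-K-t}$. Finally, $\log(2/h)\le\Omega$, $t\le7\Omega$ and $K\le k+10\Omega$. ∎

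#### 2.2.1. Algorithm

We estimate $J$ on a random tree, as in [4], and reuse each sample for many controls through likelihood ratios, as in [5]. A change of measure needs a sample size that is roughly exponential in its relative entropy [6]. Accordingly, set $\alpha=h/(4n+4)$ and $M=(\ell/h)^9$, and for $\mathcal E\ge0$ define

$$\Lambda(\mathcal E)=\exp\Big(\mathcal E+2\sqrt{\mathcal E\log(1/\alpha)}\Big),\qquad D(\mathcal E)=\lceil M\Lambda(\mathcal E)\rceil,$$

$$W(\xi;v,\sigma^2,\mathcal E)=\min\Big\{\exp\Big(\frac{v\cdot\xi-|v|^2/2}{\sigma^2}\Big),\ \Lambda(\mathcal E)\Big\}.$$

**Algorithm 1 (Tree estimator of $J$).**

1. Start from a root with position $0$ and spent budget $0$. Consider a node of depth $j-1<n$ with position $b$ and spent budget $s$. For each $i=0,\dots,K-s$, give it $D(\tau^2i)$ children with label $i$. They have spent budget $s+i$ and positions $b+\xi$, with independent $\xi\sim N(0,\delta_jI)$.
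2. At each leaf, with position $b$, draw $D(\tau(1-\tau)K)$ samples $X=G(b+\xi,\zeta)$, with independent $\xi\sim N(0,(1-\tau)I)$.
3. Call $a$ *admissible* at a node of depth $j$ if $a=u_1+\dots+u_j$ for lattice controls whose prices are the labels on the path to that node.
4. For a leaf $\mathsf v$ and admissible $a$, let $\widehat J(\mathsf v,a)$ be the average over its samples of
$$W\big(\xi;\ (1-\tau)a,\ 1-\tau,\ \tau(1-\tau)K\big)\,X.$$
5. For a node $\mathsf v$ of depth $j-1$ and admissible $a$, consider each $u\in\mathbb L$ with $i=\pi_j(u)\le K-s$. Average
$$W(\xi;\ \tau u,\ \delta_j,\ \tau^2i)\,\widehat J(\mathsf c,a+u)$$
over the children $\mathsf c$ with label $i$. Let $\widehat J(\mathsf v,a)$ be the largest of these averages.
6. Return $\widehat J=\widehat J(\text{root},0)$.

Step 5 applies only the fraction $\tau$ of each control. The remaining fraction is carried to the leaves and applied in step 4.

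#### 2.2.2. Numerical analysis

**Lemma 2.3 (Accuracy and cost of the tree).** *Algorithm 1 uses at most $e^{\tau k+C\Omega}$ evaluations, and $|\widehat J-J|\le h$ with probability at least $0.99$.*

*Proof.* **Bounding the work.** There are at most $(K+1)^n$ label sequences $(i_1,\dots,i_n)$. Each accounts for $D(\tau(1-\tau)K)\prod_jD(\tau^2i_j)$ evaluations. The $n+1$ arguments of $D$ in this product sum to at most $\tau K$. By the Cauchy–Schwarz inequality, the total is at most

$$(K+1)^n(2M)^{n+1}\exp\Big(\tau K+2\sqrt{(n+1)K\log(1/\alpha)}\Big).$$

The logarithms of $K+1$, $2M$ and $1/\alpha$ are at most $C\lambda$. By (2.6) and (2.7), the total is at most $e^{\tau k+C\Omega}$.

**A single average.** Let $\xi\sim N(0,\sigma^2I)$ and $|v|^2/(2\sigma^2)\le\mathcal E$. Let $\phi$ take values in $[0,1]$, possibly depending on further independent noise. The average $\mathcal A$ of $D(\mathcal E)$ independent copies of $W(\xi;v,\sigma^2,\mathcal E)\phi(\xi)$ satisfies

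$$\mathbb P\big[|\mathcal A-\mathbb E\phi(v+\xi)|>2\alpha\big]\le2e^{-M\alpha^2/3}. \tag{2.10}$$

To see this, put $\mathcal E'=|v|^2/(2\sigma^2)$. Under the shifted law, the log-likelihood ratio is $N(\mathcal E',2\mathcal E')$. It exceeds $\log\Lambda(\mathcal E)$ with probability at most $\alpha$, which bounds the bias of the truncation. The summands lie in $[0,\Lambda(\mathcal E)]$ and have mean at most $1$, so Bernstein's inequality gives (2.10).

**Bounding the error.** At a node of depth $j$ with position $b$ and spent budget $s$, define the *target* of $\widehat J(\mathsf v,a)$ to be $J_j(b+(1-\tau)a,\ s)$. Every admissible $a$ satisfies

$$|a|^2\le\Big(\sum_j\delta_j\Big)\Big(\sum_j\frac{|u_j|^2}{\delta_j}\Big)\le2\tau K .$$

The shift in step 4 therefore has energy $(1-\tau)|a|^2/2\le\tau(1-\tau)K$. So (2.10) compares the leaf average with its target $V(b+(1-\tau)a)$.

The shift in step 5 has energy at most $\tau^2i$. Replace $\widehat J(\mathsf c,a+u)$ by its target,

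$$\phi(\xi)=J_j\big(b+\xi+(1-\tau)(a+u),\ s+i\big).$$

Given $b$, this is a deterministic function of $\xi$, and

$$\mathbb E\phi(\tau u+\xi)=\mathbb E\,J_j\big(b+(1-\tau)a+u+\sqrt{\delta_j}Z,\ s+i\big),$$

which is the term of (2.8) for the control $u$. We apply (2.10) to this $\phi$ and also to $\phi\equiv1$.

The tree has at most $e^{C\ell}$ nodes, and there are at most $e^{Cr\lambda}$ pairs $(a,u)$. Moreover, $\ell+r\lambda\le2(\ell/h)^6$, whereas $M\alpha^2\ge(\ell/h)^7/C$. By a union bound, with probability at least $0.99$ all the averages just considered are accurate to $2\alpha$.

On that event, let $\Delta_j$ be the largest error at depth $j$. Then $\Delta_n\le2\alpha$ and $\Delta_{j-1}\le(1+2\alpha)\Delta_j+2\alpha$. Hence

$$\Delta_0\le(1+2\alpha)^{n+1}-1\le e^{h/2}-1\le h. \qquad ∎$$

We now return to dimension $d$, and write $F_t(w,x)=\mathbb P[V(w+\sqrt{\tau-t}\,Z)\ge x]$ for the tail of $L$ given $B_t=w$.

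**Proposition 2.4 (Coarse estimator).** *For any $d$, $G$, $x$, $t\in[0,\tau]$ and $w\in\mathbb R^d$, at most $\eta^{-\tau}e^{C\Omega}$ evaluations suffice to compute $\widehat F\in[\eta,1]$ such that, with probability at least $1-\eta^3$,*

$$F_t(w,x)\le\widehat F\le\eta+e^{21\Omega}F_t(w,x-6h). \tag{2.11}$$

*Proof.* It is enough to treat $t=0$ and $w=0$. Indeed, put $a^2=1-t/\tau$ and $b^2=(1-a^2)(1-\tau)$. The payoff $z\mapsto G(w+az+bZ,\zeta)$, with $Z$ included in the noise, has the form (1.2). Its loss is $V(w+aB_\tau)$, whose tail is $F_t(w,\cdot)$.

Fix an integer $0\le k\le\lceil\ell\rceil$. Project with $p=11\ell$ and $r=\lceil C_0p^3h^{-4}\rceil\le(\ell/h)^5$. Run Algorithm 1 on $\widetilde G$ with $k+2$ in place of $k$, and *accept* $k$ if $\widehat J\ge x-3h$.

Suppose $F(x)\ge e^{-k}$. By Lemma 2.1(b), $\widetilde F(x-h)\ge e^{-k-2}$ with probability at least $0.9$. In that case Lemma 2.2(a) gives $J\ge x-2h$. So $k$ is accepted with probability at least $0.89$.

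Suppose instead that $F(x-6h)\le e^{-k-20\Omega}$. Lemma 2.1(a) gives $\mathbb E\widetilde F(x-5h)\le2e^{-k-20\Omega}$. If $k$ is accepted and $|\widehat J-J|\le h$, then Lemma 2.2(b) gives $\widetilde F(x-5h)\ge e^{-k-2-18\Omega}$. By Markov's inequality, $k$ is accepted with probability at most $0.01+2e^{2-2\Omega}\le0.11$.

A majority vote over $C\ell$ independent runs reduces each error probability to $\eta^4$. Let $k'$ be the smallest accepted value and return $\widehat F=\min(1,e^{1-k'})$. Return $\widehat F=\eta$ if no value is accepted.

With probability at least $1-\eta^3$, no vote errs. If $F(x)>\eta$, the value $\lceil\log(1/F(x))\rceil$ is then accepted, which gives the left inequality in (2.11). Acceptance of $k'$ implies $F(x-6h)>e^{-k'-20\Omega}$, which gives the right inequality. ∎

### 2.3. Splitting for the outer expectation

The factor $e^{21\Omega}$ in (2.11) is too large for a final answer, but $\widehat F$ is good enough to guide splitting; see [8] for this method. Refining rough estimates for subproblems into an accurate estimate is an idea of Sinclair and Jerrum [21].

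Fix $x$ and let $A=\{y:V(y)\ge x-h\}$. Set $m=\lceil12\kappa^2\ell/h^2\rceil$ and $\tau_j=j\tau/m$ for $j\le m$, and put $\tau_{m+1}=\tau$. Suppose that for each scenario $y$ we can sample a *mark* $\Xi(y)$ with mean $\psi(y)\in[0,1]$, variance $v(y)$ and expected cost $c(y)$.

**Algorithm 2 (Splitting).**

1. Generation $0$ is a single particle with position $0$ and weight $1$.
2. For $j=0,\dots,m$, each particle of generation $j$, with position $w$ and weight $\omega$, independently does the following.
   - It computes the estimate $\widehat F_j$ of $F_{\tau_j}(w,x-2h)$ from Proposition 2.4, and sets $\omega'=\eta/\widehat F_j$.
   - It rounds $\omega/\omega'$ at random to an adjacent integer $N$ with $\mathbb EN=\omega/\omega'$.
   - It produces $N$ children of weight $\omega'$ at independent positions $w+\sqrt{\tau_{j+1}-\tau_j}\,Z$.
3. Return $\widehat P=\sum\omega\,\Xi(w)$, summed over generation $m+1$ with independent marks.

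**Lemma 2.5 (Variance and cost of splitting).** *Suppose that $\psi\le\eta^3$ outside $A$. Then $\mathbb E\widehat P=\mathbb E\psi(Y)$, and*

$$\operatorname{Var}\widehat P\le(m+1)\big(\eta\,\mathbb E\psi(Y)+3\eta^3\big)+2\eta\,\mathbb E[v(Y)\mathbf 1_{Y\in A}]+\mathbb E[v(Y)\mathbf 1_{Y\notin A}].$$

*The expected cost is at most*

$$e^{C\Omega}\Big(\eta^{-\tau}\Big(1+\frac{F(x-8h)}\eta\Big)+\mathbb E\,c(Y)+\frac1\eta\,\mathbb E[c(Y)\mathbf 1_{L\ge x-8h}]\Big).$$

*Proof.* By induction on $j$, every non-negative $\phi$ satisfies

$$\mathbb E\sum_{\text{generation }j}\omega\,\phi(w)=\mathbb E\,\phi(B_{\tau_j}). \tag{2.12}$$

This gives the mean. In expectations involving $B$ below, $\widehat F_j$ is computed at $B_{\tau_j}$ with independent randomness.

**Bounding the work.** By (2.11),

$$\mathbb E[\widehat F_j\mid B_{\tau_j}=w]\le2\eta+e^{21\Omega}F_{\tau_j}(w,x-8h).$$

By (2.12), generation $j+1$ has expected size $\mathbb E\widehat F_j/\eta\le2+e^{21\Omega}F(x-8h)/\eta$. Likewise, the marks have expected cost $\mathbb E[c(Y)\widehat F_m]/\eta$. Together with Proposition 2.4 and $m\le e^{C\Omega}$, this gives the cost bound.

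**Bounding the variance.** Put $\psi_j(w)=\mathbb E[\psi(Y)\mid B_{\tau_j}=w]$. The sums $P_j=\sum_{\text{generation }j}\omega\psi_j(w)$ form a martingale. Given a particle and its $\widehat F_j$, the contribution of its children to $P_{j+1}$ has mean $\omega\psi_j(w)$. Since $\operatorname{Var}N\le\mathbb EN$, its variance is at most

$$\omega\omega'\,\mathbb E\big[\psi_{j+1}(B_{\tau_{j+1}})^2\mid B_{\tau_j}=w\big].$$

Summing over particles and using (2.12),

$$\mathbb E(P_{j+1}-P_j)^2\le\mathbb E\Big[\frac{\eta}{\widehat F_j}\,\psi_{j+1}(B_{\tau_{j+1}})^2\Big]. \tag{2.13}$$

Let $L'$ be the loss obtained by replacing the increment of $B$ over $[\tau_j,\tau_{j+1}]$ with an independent copy. Given the other increments, $L-L'$ is a centred, $\kappa\sqrt{2\tau/m}$-Lipschitz function of a standard normal vector. By (G1), $\mathbb P[L-L'>h]\le\eta^3$. Also,

$$\psi(Y)\le\mathbf 1_{L'\ge x-2h}+\mathbf 1_{L-L'>h}+\eta^3 .$$

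Conditioning on $\mathcal F_{\tau_{j+1}}$ gives

$$\psi_{j+1}(B_{\tau_{j+1}})\le F_{\tau_j}(B_{\tau_j},x-2h)+R_j,$$

where $R_j\ge0$ and $\mathbb ER_j\le2\eta^3$. When (2.11) holds, the integrand in (2.13) is therefore at most $\eta\psi_{j+1}(B_{\tau_{j+1}})+R_j$. Otherwise it is at most $1$. So (2.13) is at most $\eta\,\mathbb E\psi(Y)+3\eta^3$.

The marks add the variance $\mathbb E[\eta\,v(Y)/\widehat F_m]$. For $Y\in A$ we have $\widehat F_m=1$ with probability at least $1-\eta^3$, and always $\widehat F_m\ge\eta$. This gives the last two terms. ∎

### 2.4. Adaptive MLMC for the inner expectation

To estimate a probability at an exact threshold, we use a relative version of the density assumption in [12].

**Assumption 2.6.** We have $F(x)\le\eta$, and $\mathbb P[|L-x|\le s]\le\eta s/h$ for $0<s\le8h$.

The second condition holds if $L$ has density at most $\eta/(2h)$ on $[x-8h,x+8h]$. Thus $1/h$ plays the role of a bound on the hazard rate near $x$.

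**Theorem 2.7 (Probability of a rare loss).** *Assume (1.2), (2.1) and Assumption 2.6. For every $d$ and every $\varepsilon\in(0,1/2]$, $F(x)$ can be estimated with RMS error at most $\varepsilon\eta$ using an expected number of payoff evaluations of at most*

$$e^{C\Omega}\,\varepsilon^{-2}\big(\eta^{-\tau}+|\log\varepsilon|^2\big).$$

*If $\log(1/h)=o(\sqrt\ell)$, the first factor is $\eta^{-o(1)}$.*

Before the proof, we construct the inner estimators. Let $N_0=\lceil\ell^6/h^2\rceil$ and $N_j=4^jN_0$. For a scenario $y$, let $\bar X_j$ be the mean of the first $N_j$ inner samples, and put $\nu=\sqrt{N_0}\,|V(y)-x|$. The level-$k$ estimator $H_k$ stops at the first $j<k$ with

$$\sqrt{N_j}\,|\bar X_j-x|>2^{(k-j)/4},$$

or at $j=k$ if there is none. It returns $\mathbf 1_{\bar X_j\ge x}$. This is a version of the adaptive rule of [12], with their exponent equal to $8/5$. We include its analysis because we need constants that are uniform in $\eta$.

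**Lemma 2.8 (Adaptive inner sampling).** *Let $\chi(t)=\min(1,t^{-8/5})$ and $p_k(y)=\mathbb P[H_k\ne\mathbf 1_{V(y)\ge x}]$. Then $p_k(y)\le C\chi(2^k\nu)$, and $H_k$ has expected cost at most $CN_0(1+4^k\chi(2^k\nu))$. If $|V(y)-x|\ge h$, then $p_k(y)\le4^{-k}\eta^3$.*

*Proof.* Put $a_j=2^{(k-j)/4}$ and $b_j=2^j\nu$. Then $a_j+b_j\ge a_j^{4/5}b_j^{1/5}=(2^k\nu)^{1/5}$. Hoeffding's inequality gives

$$p_k(y)\le e^{-2b_k^2}+\sum_{j<k}e^{-2(a_j+b_j)^2}\le C\exp\big(-(2^k\nu)^{2/5}\big),$$

where we used $\sum_je^{-a_j^2}\le C$. Both bounds on $p_k$ follow, because $|V(y)-x|\ge h$ implies $\nu\ge\ell^3$.

For the cost, let $j_0$ be the real solution of $b_j=2a_j$, with $j_0=\infty$ if $\nu=0$. Then $4^{j_0}=2^{8/5}4^k(2^k\nu)^{-8/5}$. Continuing after steps $j<j_0$ costs at most $CN_0\min(4^k,4^{j_0})$ in total. For $j_0\le j<k$, the probability of continuing is at most $e^{-b_j^2/2}\le\exp(-2\cdot4^{j-j_0})$. These steps occur only if $j_0<k$, and they add at most $CN_04^{j_0}$. ∎

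*Proof of Theorem 2.7.* Following [20], we randomise the MLMC levels. Let $I_k$ be independent Bernoulli variables with means $2^{-k}$, and for $k_*\ge1$ set

$$\Xi=H_0+\sum_{k=1}^{k_*}2^kI_k\,(H_k-H_{k-1}).$$

Each difference uses fresh samples and is computed only when $I_k=1$. Then $\psi=\mathbb EH_{k_*}$, and

$$v\le3\sum_{k=0}^{k_*}2^kp_k,\qquad c\le CN_0\Big(1+\sum_{k=0}^{k_*}2^k\chi(2^k\nu)\Big).$$

Outside $A$, Lemma 2.8 gives $\psi\le4^{-k_*}\eta^3$, $v\le C\eta^3$ and $c\le CN_0$.

Let $\mathcal D=\{L\ge x-8h\}$. Assumption 2.6 gives $\mathbb P[\mathcal D]\le9\eta$ and $\mathbb P[\mathcal D,\ \nu\le t]\le9\eta t$ for all $t>0$. Since $\chi$ is non-increasing,

$$\mathbb E[\mathbf 1_{\mathcal D}\,\chi(2^k\nu)]\le9\eta\,2^{-k}\int_0^\infty\chi(t)\,dt\le C\eta\,2^{-k}.$$

Consequently,

$$|\mathbb E\psi(Y)-F(x)|\le C\eta2^{-k_*},\qquad \mathbb E[v(Y)\mathbf 1_{\mathcal D}]\le C\eta k_*,\qquad \mathbb E[c(Y)\mathbf 1_{\mathcal D}]\le CN_0\eta k_* .$$

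Take $k_*=\lceil\log_2(C/\varepsilon)\rceil$, so that the bias is at most $\varepsilon\eta/2$. Use as the mark the average of $k_*$ independent copies of $\Xi$. By Lemma 2.5, one run of Algorithm 2 has variance at most $Cm\eta^2$ and expected cost at most $e^{C\Omega}(\eta^{-\tau}+k_*^2)$. Averaging $\lceil Cm\varepsilon^{-2}\rceil$ runs completes the proof. ∎

**Remark 2.9 (Other Gaussian models).** Suppose that the horizon state $Y$ and the vector $W$ of fixings are jointly Gaussian, standardised to have identity covariances. Let $R=\mathbb E[WY^{\top}]$ and suppose that $\tau=\|R\|^2\in(0,1)$, in the operator norm. We can realise the pair as

$$Y=B_\tau/\sqrt\tau,\qquad W=\tau^{-1/2}RB_1+(I-RR^{\top}/\tau)^{1/2}Z .$$

Hence all our upper bounds apply to bounded payoffs of $W$, with $\tau$ equal to the squared maximal correlation. This includes Ornstein–Uhlenbeck risk factors.

## 3. A model problem

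We now show that the exponent $\tau$ cannot be lowered. The example is a digital option on one unknown asset, which is cancelled if too many other assets also finish in the money.

**Problem setup.** Let $t=\sqrt\tau\,z_\eta$ and $q=\bar\Phi(t)$. For $z\ge0$ and a scalar $Z$,

$$\bar\Phi(z)e^{z^2/2}=\mathbb E[e^{-zZ}\mathbf 1_{Z>0}]\le1 .$$

By Jensen's inequality, the value of this expression at $\sqrt\tau z$ is at most its value at $z$ raised to the power $\sqrt\tau$, and hence also to the power $\tau$. Taking $z=z_\eta$ gives

$$q\le\eta^\tau. \tag{3.1}$$

Fix $\gamma\in[0,1)$ and $d\ge1/q$. For $w=(w_0,\dots,w_d)$, define $g_0(w)=\gamma\Phi(w_0)$ and, for $1\le i\le d$,

$$g_i(w)=g_0(w)+(1-\gamma)\,\mathbf 1\{w_i\ge t\}\ \mathbf 1\big\{\#\{j\notin\{0,i\}:w_j\ge t\}<2dq\big\}.$$

The loss of $g_i$ is

$$L=\gamma\,\Phi\big(Y_0/\sqrt{2-\tau}\big)+(1-\gamma)L^*,\qquad L^*=\Pi\,\Phi\big(\kappa(Y_i-t)\big), \tag{3.2}$$

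where $\Pi$ is the conditional probability, given $Y$, that the option is not cancelled. The loss of $g_0$ is the first term alone. By the law of large numbers, $\Pi\to1$ in probability as $d\to\infty$. Therefore

$$\mathbb P[L^*\ge\tfrac12]\le\eta,\qquad \lim_{d\to\infty}\mathbb P[L^*\ge u]=\bar\Phi\Big(z_\eta+\frac{\Phi^{-1}(u)}{\kappa\sqrt\tau}\Big)\quad(0<u<1). \tag{3.3}$$

**Lemma 3.1.** *Suppose that an algorithm decides whether its payoff is $g_0$ or one of $g_1,\dots,g_d$, and is correct with probability at least $2/3$ for each of these payoffs. Then its expected cost on $g_0$ is at least $\eta^{-\tau}/9$.*

*Proof.* For any $w$, at most $2dq+1\le3dq$ indices $i$ satisfy $g_i(w)\ne g_0(w)$. Let $N$ be the expected cost on $g_0$. By averaging, there is an $i$ such that the run on $g_0$ evaluates a point of $\{g_i\ne g_0\}$ with probability at most $3qN$. Outside that event, the runs on $g_0$ and $g_i$ with the same random numbers coincide. Thus $3qN\ge1/3$, and (3.1) finishes the proof. ∎

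**Verifying the assumption.** Let $h\le1/\ell$ and $\sigma^2=\tau/(2-\tau)$. Take $\gamma=2h/\sigma$ and $x=\frac12+8h+\gamma$.

For $g_0$ we have $L<x-8h$. So $F(x)=0$ and Assumption 2.6 holds.

For $g_i$, the first term in (3.2) is independent of $L^*$, lies in $[0,\gamma]$, and has the law of $\gamma\Phi(\sigma Z)$. As $\sigma<1$, its density is at most $1/(\gamma\sigma)=1/(2h)$. The event $L\ge x-8h$ forces $L^*\ge\frac12$. By (3.3), $F(x)\le\eta$ and $L$ has density at most $\eta/(2h)$ on $[x-8h,\infty)$. So Assumption 2.6 holds again.

Finally, $x/(1-\gamma)=\frac12+O(1/\ell)$ and $z_\eta=O(\sqrt\ell)$. Hence (3.3) gives $F(x)>\eta/2$ for $g_i$ when $\ell\ge\ell_0$ and $d$ is large.

**Theorem 3.2 (Lower bound for the probability).** *Let $\ell\ge\ell_0$ and $h\le1/\ell$. Suppose that an algorithm estimates $F(x)$ with RMS error at most $\eta/8$ for all $d$, $G$ and $x$ that satisfy Assumption 2.6. Then its expected cost is at least $\eta^{-\tau}/9$ on one of these problems.*

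*Proof.* Compare the estimate with $\eta/4$. By Chebyshev's inequality, this distinguishes $g_0$ from each $g_i$ with probability at least $3/4$. Apply Lemma 3.1. ∎

## 4. Beyond probabilities

The VaR and CVaR at level $\eta$ are

$$L_\eta=\sup\{x:F(x)\ge\eta\},\qquad \mathrm{CVaR}_\eta=\frac1\eta\int_0^\eta L_p\,dp .$$

For either quantity, consider randomised algorithms that are accurate to $\varepsilon$ with probability at least $2/3$ for every $d$ and every payoff in (1.2). Let $N^*(\eta,\varepsilon)$ be the infimum of their worst-case expected costs. No density assumption is needed here.

**Theorem 4.1 (Exact exponent for VaR and CVaR).** *Fix $\tau\in(0,1)$. Let $\ell=\log(1/\eta)\ge\ell_0$ and $e^{-\sqrt\ell/2}\le\varepsilon<1/4$. For both risk measures,*

$$\frac19\,\eta^{-\tau}\ \le\ N^*(\eta,\varepsilon)\ \le\ \eta^{-\tau}\exp\Big(C\big(\ell\log(\ell/\varepsilon)\big)^{2/3}\Big).$$

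*In particular, $N^*(\eta,\varepsilon)=\eta^{-\tau+o(1)}$ as $\eta\to0$ whenever $\log(1/\varepsilon)=o(\sqrt\ell)$.*

*Proof.* **Lower bound.** Take $\gamma=0$ in Section 3. Both risk measures vanish for $g_0$. For $g_i$ and large $d$, (3.3) gives $\mathrm{CVaR}_\eta\ge L_\eta>2\varepsilon$. Lemma 3.1 applies.

**Testing a threshold.** Let $h=\varepsilon/16$, so that (2.1) holds. Run Algorithm 2 at a threshold $x$ with the mark $\Xi=H_0$, and put $\mu=\mathbb E\widehat P$. Here $v\le\psi$ and $c=N_0$. Lemmas 2.5 and 2.8 give

$$F(x+h)-\eta^3\le\mu\le F(x-h)+\eta^3,\qquad \operatorname{Var}\widehat P\le Cm(\eta\mu+\eta^3). \tag{4.1}$$

Write $a=h/\kappa$. By (2.1), $\eta^2\le a/4$. We separate two cases.

(i) Suppose $L_\eta<x-8h$. Then $F(x-8h)<\eta$. So $\mu\le\eta(1+a/4)$, and by Lemma 2.5 a run has expected cost at most $\mathcal W=\eta^{-\tau}e^{C\Omega}$.

(ii) Suppose $L_\eta\ge x+2h$. Then $F(x+2h)\ge\eta$. Since $L$ is a $\kappa$-Lipschitz function of a standard normal vector, (G2) gives

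$$F(x+h)\ge\bar\Phi(z_\eta-a)\ge\eta+a\,\Phi'(z_\eta)\ge\eta(1+a).$$

So $\mu\ge\eta(1+3a/4)$.

Perform $n_0=\lceil Cm/a^2\rceil$ independent runs. If their total cost would exceed $10n_0\mathcal W$, stop and answer "above". Otherwise answer "above" exactly when their average exceeds $\eta(1+a/2)$.

In case (i), early stopping has probability at most $1/10$. In case (ii), early stopping gives the right answer. In both cases, $\mu$ is at distance at least $\frac a8\max(\mu,\eta)$ from $\eta(1+a/2)$. By (4.1) and Chebyshev's inequality, the average of the completed runs is on the wrong side with probability at most $1/10$. The test thus errs with probability at most $1/5$ in either case. Its cost is at most $\eta^{-\tau}e^{C\Omega}$ for every $x$.

**VaR.** Apply the test at each $x\in h\mathbb Z\cap[-2h,1]$, with a majority vote over $C\lambda$ repetitions. With probability at least $1-h/3$, no vote errs. The largest $x$ with the answer "above" then lies in $[L_\eta-3h,\ L_\eta+8h]$, so its error is at most $\varepsilon/2$. The total cost is at most $\eta^{-\tau}e^{C\Omega}$.

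**CVaR.** Let $I=\lceil2/\varepsilon\rceil$. The function $p\mapsto L_p$ is monotone with values in $[0,1]$. Hence $\frac1I\sum_{i=1}^IL_{i\eta/I}$ is within $\varepsilon/2$ of $\mathrm{CVaR}_\eta$. Estimate each term as above. The corresponding values of $\log(1/p)$ lie in $[\ell,\ell+\log I]$ and satisfy (2.1). The total failure probability is at most $Ih/3\le1/3$, and the cost is at most $I^{1+\tau}\eta^{-\tau}e^{C\Omega}$, which has the stated form. ∎

**Remark 4.2 (Arithmetic).** Algorithm 1 enumerates $e^{O(r\lambda)}$ controls at each node. It therefore performs $\exp((\ell/h)^{O(1)})$ arithmetic operations, which is quasi-polynomial in $1/\eta$ for fixed $h$.

Some gap between evaluations and running time is unavoidable under the randomised Gap Exponential Time Hypothesis [9]. This asserts that there are $c,\gamma>0$ such that no randomised algorithm running in time $2^{cd}$ can distinguish satisfiable 3-CNF formulas in $d$ variables from those in which every assignment violates a fraction $\gamma$ of the clauses.

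Given a formula, let $P$ be the multilinear polynomial that equals the fraction of satisfied clauses on $\{-1,1\}^d$. Consider the payoff $P(s)$ with

$$s_i=e^{(1-\tau)/(2\tau)}\sin(B_{1,i}/\sqrt\tau).$$

It is bounded by a constant depending only on $\tau$, so it can be rescaled to $[0,1]$. Its loss is $P$ evaluated at the point $(\sin(Y_i/\sqrt\tau))_{i\le d}$.

In the unsatisfiable case, this loss never exceeds $1-\gamma$. In the satisfiable case, it is at least $1-\gamma/2$ with probability at least $\eta=\mathbb P[\sin Z\ge1-\gamma]^d$, where $Z$ is scalar. Computing $L_\eta$ to a sufficiently small fixed accuracy separates the two cases. Under the hypothesis, this takes time at least $\eta^{-c'}$ along a sequence $\eta\to0$, for some $c'>0$ that does not depend on $\tau$.

## 5. Conclusions

For Brownian risk factors and bounded payoffs of the form (1.2), the number of payoff evaluations needed for VaR and CVaR at level $\eta$ is $\eta^{-\tau+o(1)}$, in the worst case over all portfolios and dimensions. Under a local density bound, the same exponent governs the loss probability. It can be attained together with the $\varepsilon^{-2}|\log\varepsilon|^2$ dependence of adaptive MLMC. The inner expectation, which makes each scenario expensive, is thus also what makes rare scenarios cheap to find.

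The result is asymptotic and counts evaluations. The factor $e^{C\Omega}$ and the enumeration of controls make the present algorithm impractical, and we report no numerical experiments. Three questions remain open: whether the exponent $\tau$ can be attained with arithmetic polynomial in $1/\eta$, how far the factor $e^{C\Omega}$ can be reduced, and what replaces $\tau$ when the risk factors follow a nonlinear stochastic differential equation.
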